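# Exact stability conditions for linear difference equations with time-varying delays of bounded rate of increase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time difference equations whose delays vary in given intervals, subject only to upper bounds $\dot r_k\le d_k$ with $0<d_k<1$. We give a necessary and sufficient condition for exponential decay in $L_2$, from bounded continuous initial functions and for all such delays. For irreducible systems, the condition is the existence of a Lyapunov–Krasovskii functional made of $p$-th powers of norms, for some $p\ge2$. In general there is one exponent per diagonal block, and these exponents must be ordered. Planar examples show that no interval of exponents can be left out. We also determine, up to boundary cases, the bounds $d_k$ for which the matrix inequality of Damak, Di Loreto, Lombardi and Andrieu guarantees stability in every dimension.

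## 1. Introduction

This note deals with the continuous-time difference equation
$$x(t)=\sum_{k=1}^N A_k\,x(t-r_k(t)),\qquad t\ge0, \tag{1}$$
where $x(t)\in\mathbb R^n$, the $A_k$ are real matrices, and the delays satisfy $\dot r_k\le d_k<1$. Such equations arise from neutral systems and from transport at variable speeds.

For constant delays, stability for all values of the delays is characterized by the Hale–Silkowski criterion [1], and Carvalho [2] gave a sufficient linear matrix inequality. The criterion was extended to time-varying matrices in [3]. It fails for time-varying delays; see [4] and the discussion in [5].

For such delays, Damak, Di Loreto, Lombardi and Andrieu [6] used quadratic functionals to estimate the $L_2$ norm of the state by the uniform norm of the initial function, provided that the $d_k$ are small enough. Coron and Nguyen [7], working on quasilinear hyperbolic systems, obtained sufficient conditions in terms of diagonally scaled $\ell_p$ norms, and showed that stability depends on the norm. Mazanti and Mesquita [5] treated a single delay in detail. To our knowledge, no exact condition has been published for several delays with prescribed bounds $d_k$.

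We determine how far the result of [6] can be improved, keeping its pair of norms and its one-sided bounds on $\dot r_k$. Theorem 2 gives a necessary and sufficient condition, together with the optimal decay rate. The estimate involves only the exponents $2$ and $\infty$, but whether it holds is decided at intermediate exponents, which depend on the system (Theorem 3). Theorem 4 gives the sharp bounds on the $d_k$ under the matrix inequality of [6], apart from boundary cases. The necessity proofs use delays that may decrease steeply, so they do not cover two-sided bounds on $\dot r_k$.

Section 2 contains the definitions, and Section 3 recalls the quadratic condition. The exact condition is established in Section 4. Section 5 concerns parametric uncertainties, and Section 6 the bounds on the delay derivatives. Two longer proofs are placed in the appendices.

We use the following notation. The Euclidean norm is $\|\cdot\|$, the uniform norm is $\|\cdot\|_c$, the spectral radius is $\rho(\cdot)$, and $e_k$ is the $k$-th coordinate vector. A word $w=w_1\cdots w_m$ has letters in $\{1,\dots,N\}$ and length $|w|=m$. We write $A_w=A_{w_1}\cdots A_{w_m}$, and similarly for scalars. For maps, $\sigma_w=\sigma_{w_m}\circ\cdots\circ\sigma_{w_1}$. A subspace is *invariant* for a tuple of matrices if it is invariant under each of them. The tuple is *irreducible* if only $\{0\}$ and $\mathbb R^n$ are invariant.

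## 2. Difference equations with time-varying delays

### 2.1. Admissible delays

Fix $0<\underline h_k<h_k$ and $0<d_k<1$, and put
$$\lambda_k=1-d_k,\qquad h=\max_k h_k .$$
The delays are *admissible* if each $r_k:[0,\infty)\to[\underline h_k,h_k]$ is differentiable and $\dot r_k\le d_k$.

A bounded continuous initial function $\varphi$ on $[-h,0)$ determines a unique solution, which is Borel and locally bounded. Its norm in $L_q(t-h,t)$ is denoted by $\|x_t\|_{L_q}$. The inverse of $t\mapsto t-r_k(t)$ is $\lambda_k^{-1}$-Lipschitz. Hence, for Borel $g\ge0$,
$$\lambda_k\int_0^T g(t-r_k(t))\,dt\le\int_{-h}^T g(t)\,dt. \tag{2}$$

### 2.2. Stability

**Definition 1.** Let $1\le q<\infty$. System (1) is *robustly $L_q$-exponentially stable* if there are $\alpha,\mu>0$ such that
$$\|x_t\|_{L_q}\le\alpha\,\mathrm e^{-\mu t}\|\varphi\|_c,\qquad t\ge0, \tag{3}$$
for all admissible delays and all $\varphi$. The supremum of these $\mu$ is denoted by $\mu_q$.

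The estimate studied in [6] is (3) with $q=2$.

## 3. Analysis by quadratic functionals

Let $a_1,\dots,a_N>0$. Suppose that there are symmetric matrices $Q_k\ge0$, with $P=\sum_kQ_k>0$, such that
$$\Big(\sum_kA_kx_k\Big)^TP\Big(\sum_kA_kx_k\Big)\le\sum_ka_k\,x_k^TQ_kx_k\qquad\text{for all }x_1,\dots,x_N. \tag{4}$$
Replacing $Q_k$ by $Q_k+\varepsilon P$ makes these matrices positive definite, at the cost of multiplying the $a_k$ by $1+N\varepsilon$.

The inequality $M_\mu\ge0$ of [6] is (4) with $Q_k=P_k-P_{k+1}$, $P_{N+1}=0$ and $a_k=\mathrm e^{-2\mu r_{0k}}$, where the $r_{0k}$ are nominal delays. The correction $\beta\le0$ used there amounts to replacing $a_k$ by $a_k+\beta$. In this notation, the result is the following.

**Theorem 1** ([6, Section 6.2]). *If (4) holds and $d_k<1-a_k$ for every $k$, then (1) is robustly $L_2$-exponentially stable.*

## 4. Exponential stability

### 4.1. A necessary and sufficient condition

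**Definition 2.** Let $1\le p<\infty$. A tuple $B=(B_1,\dots,B_N)$ is *$p$-dissipative* if there are norms $|\cdot|_1,\dots,|\cdot|_N$ and $\theta\in(0,1)$ such that
$$\sum_k\Big|\sum_jB_jx_j\Big|_k^p\le\theta\sum_k\lambda_k|x_k|_k^p\qquad\text{for all }x_1,\dots,x_N. \tag{5}$$
It satisfies *condition $(C_q)$* if, in some basis, the $B_k$ are block upper triangular, the $i$-th diagonal blocks form a $p_i$-dissipative tuple, and
$$q\le p_1\le p_2\le\dots\le p_s<\infty .$$

For $B=A$, inequality (5) makes the functional
$$v(t)=\sum_k\int_{t-r_k(t)}^t|x(u)|_k^p\,du$$
decrease along solutions. For an irreducible tuple, $(C_q)$ means $p$-dissipativity for some $p\ge q$.

**Remark 1.** The property of being $p$-dissipative survives small perturbations of $B$, and multiplication of each $B_k$ by a number in $[0,1]$. It is also enough to verify (5) for seminorms $\nu_k$ whose sum is a norm. Indeed, for small $\varepsilon>0$, the norms $(\nu_k^p+\varepsilon\sum_j\nu_j^p)^{1/p}$ then satisfy (5) with $(1+N\varepsilon)\theta$.

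**Theorem 2.** *Let $1\le q<\infty$, with admissible delays as in Section 2.1. The following are equivalent.*

1. *System (1) is robustly $L_q$-exponentially stable.*
2. *For all admissible periodic delays and every continuous solution, $\|x_t\|_{L_q}$ decays exponentially, with constants that may depend on the delays and the solution.*
3. *Estimate (3) holds, with common $\alpha,\mu>0$, for all admissible periodic delays of class $C^\infty$.*
4. *The tuple $A$ satisfies $(C_q)$.*

*In this case,*
$$\mu_q=\sup\{\gamma\ge0:\ (\mathrm e^{\gamma h_k}A_k)_k\text{ satisfies }(C_q)\}. \tag{6}$$

For necessity, we replace the delays by stochastic matrices that obey the analogue of (2). A *model* is a finite probability space $(\Omega,\pi)$ with stochastic matrices $U_1,\dots,U_N$ on $\Omega$ such that $\lambda_k\,\pi U_k\le\pi$ entrywise. For $f:\Omega\to\mathbb R^n$, put
$$\mathcal Bf=\sum_kB_k\,(U_kf),\qquad \|f\|_q^q=\mathbb E\|f\|^q .$$
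Let $\Gamma_m(B)$ be the supremum of $\|\mathcal B^mf\|_q$ over all models and all $f$ with values in the unit ball. It is finite, and $\Gamma_m(\kappa B)=\kappa^m\Gamma_m(B)$ for $\kappa>0$.

The first proposition says that actual delays reproduce this gain up to a polynomial factor.

**Proposition 1.** *Let $\gamma\ge0$, let $\bar r_k\in(\underline h_k,h_k)$ be rational, and let $B_k=\mathrm e^{\gamma\bar r_k}A_k$. There are $C,\ell>0$, an integer $\bar n$, admissible $\ell$-periodic delays and a continuous solution with $\|\varphi\|_c\le1$ such that*
$$\Gamma_m(B)\le C\,m^{N+4}\sum_{j=m}^{\bar nm}\mathrm e^{\gamma j\ell}\|x_{j\ell}\|_{L_q}\qquad\text{for all }m\ge1. \tag{7}$$
*For any single $m$, (7) can be achieved with $C^\infty$ delays and the same $C,\ell,\bar n$.*

**Proposition 2.** *If $\limsup_m\Gamma_m(B)^{1/m}<1$, then $B$ satisfies $(C_q)$.*

These are proved in Appendices A and B.

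**Proof of Theorem 2.** Assertion 1 implies 2 and 3. Each of these implies 4, by Proposition 1 with $\gamma=0$ and Proposition 2.

Suppose that $(\mathrm e^{\gamma h_k}A_k)_k$ satisfies $(C_q)$ for some $\gamma\ge0$. By Remark 1, so does $B_k=\mathrm e^{\mu h_k}A_k$ for some $\mu>\gamma$. The function $z(t)=\mathrm e^{\mu t}x(t)$ satisfies
$$z(t)=\sum_kc_k(t)B_kz(t-r_k(t)),\qquad 0<c_k(t)\le1 .$$
Let $z^i$ be its $i$-th block. Give this block the norm $(\sum_k|\cdot|_k^{p})^{1/p}$ from (5), with $p=p_i$. By (5), (2) and Minkowski's inequality,
$$\|z^i\|_{L_p(0,T)}\le\theta^{1/p}\|z^i\|_{L_p(-h,T)}+C\sum_{j>i}\|z^j\|_{L_p(-h,T)} .$$
Since $p_j\ge p_i$ for $j>i$, Hölder's inequality and downward induction on $i$ give
$$\|z^i\|_{L_{p_i}(-h,T)}\le C(T+h)^{1/p_i}\|\varphi\|_c .$$
As $p_i\ge q$, it follows that $\|x_t\|_{L_q}\le C(t+h)^{1/q}\mathrm e^{-\mu t}\|\varphi\|_c$, with $C$ independent of the delays. So 4 implies 1, and $\mu_q$ is at least the supremum in (6).

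Conversely, let $0\le\gamma<\gamma'<\mu_q$. Choose rational $\bar r_k\in(\underline h_k,h_k)$ with $\gamma'\bar r_k\ge\gamma h_k$. By the two propositions, $(\mathrm e^{\gamma'\bar r_k}A_k)_k$ satisfies $(C_q)$. By Remark 1, so does $(\mathrm e^{\gamma h_k}A_k)_k$. $\square$

**Remark 2.** Suppose that $\kappa A$ violates $(C_q)$ for some $\kappa\in(0,1)$. Then $\limsup\Gamma_m(A)^{1/m}\ge1/\kappa$. By (7), some admissible periodic delays admit a continuous solution with $\limsup t^{-1}\ln\|x_t\|_{L_q}>0$. We say that this solution *grows exponentially in $L_q$*.

**Example 1.** For $N=1$, $p$-dissipativity means $\rho(A_1)^p<\lambda_1$. Since $p$ may be large, $(C_q)$ reduces to $\rho(A_1)<1$, whatever $d_1$ is. This agrees with [5].

### 4.2. Choice of the exponent

With several delays, a large exponent can also be an obstacle.

**Lemma 1.** *Let $E$ be invariant for $A$, and suppose that the tuple induced on $\mathbb R^n/E$ is $p$-dissipative, with $p>1$. Put $p'=p/(p-1)$. Then, for every $\xi\perp E$,*
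$$\lim_{m\to\infty}\ \sum_{|w|=m}\big(\lambda_w^{-1/p}\|A_w^T\xi\|\big)^{p'}=0 .$$

**Proof.** Regard $V=\sum_k|\cdot|_k^p$ as a function on $\mathbb R^n$. By (5), $V(\sum_kA_kx_k)\le\theta\sum_k\lambda_kV(x_k)$. Iterating gives, for arbitrary vectors $x_w$,
$$\Big|\sum_{|w|=m}\xi^TA_wx_w\Big|^p\le C\,V\Big(\sum_{|w|=m}A_wx_w\Big)\le C'\theta^m\sum_{|w|=m}\lambda_w\|x_w\|^p .$$
The claim follows from the duality between $\ell_p$ and $\ell_{p'}$. $\square$

Consider, for $\alpha_1,\alpha_2>0$, the matrices
$$A_1=\alpha_1\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad A_2=\alpha_2\begin{pmatrix}0&1\\0&-1\end{pmatrix}. \tag{8}$$
They have no common eigenvector, so the pair is irreducible. Since $A_k^Te_i=\pm\alpha_ke_k$, we have $\|A_w^Te_1\|=\alpha_w$. By Lemma 1, $p$-dissipativity requires
$$(\alpha_1\lambda_1^{-1/p})^{p'}+(\alpha_2\lambda_2^{-1/p})^{p'}<1. \tag{9}$$

**Theorem 3.** *Let $d_1=1/4$, $d_2=2/3$, $p_0\ge2$ and $\kappa>0$. Take $\alpha_k=\frac\kappa2(2\lambda_k)^{1/p_0}$ in (8).*

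1. *The system is robustly $L_2$-exponentially stable if and only if $\kappa<1$.*
2. *As $\kappa\uparrow1$, the set of $p\ge2$ for which it is $p$-dissipative shrinks to $\{p_0\}$.*

**Proof.** For $p_0\ge2$, we have $|u+v|^{p_0}+|u-v|^{p_0}\le2^{p_0-1}(|u|^{p_0}+|v|^{p_0})$. Also $2^{p_0-1}\alpha_k^{p_0}=\kappa^{p_0}\lambda_k$. So the seminorms $|e_k^Tx|$ satisfy (5) with $p=p_0$ and $\theta=\kappa^{p_0}$. For $\kappa<1$, the pair is therefore $p_0$-dissipative and the system is stable.

Since $2\lambda_1=3/2$ and $2\lambda_2=2/3$, condition (9) reads
$$\kappa^{p'}\cosh\Big(\frac{p-p_0}{p_0(p-1)}\ln\frac32\Big)<1 .$$
For $\kappa\ge1$ this excludes every $p\ge2$, so the system is not stable by Theorem 2. For $\kappa<1$ it bounds the hyperbolic cosine by $\kappa^{-2}$. Its argument increases strictly with $p$ and vanishes at $p_0$, which proves 2. $\square$

Thus Theorem 2 becomes false if any open interval of exponents above $2$ is omitted. In particular, quadratic functionals of the form used in [6] do not suffice.

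**Example 2.** Take $\alpha_1=\alpha_2=0.6$ in (8). Then (4) holds with $Q_k=e_ke_k^T$ and $a_k=0.72$. So the system is robustly $L_2$-exponentially stable for $d_k<0.28$.

However, $2\cdot0.6^{4/3}>1$, so (9) fails for every $p\ge4$, even after a small reduction of the $\alpha_k$. By Remark 2, some continuous solution grows exponentially in $L_4$, and hence is unbounded. This happens however small $d_k$ and $h_k-\underline h_k$ are.

The passage from $L_2$ decay to pointwise decay in [6, Corollary 2] therefore does not extend to time-varying delays. Similar matrices are used in [7] to separate $H^2$ from $C^1$ stability.

## 5. Sensitivity to parametric uncertainties

By Theorem 2 and Remark 1, a robustly stable irreducible system remains so under small changes of its matrices. This is false for reducible systems, because the exponents in $(C_q)$ must be ordered.

**Example 3.** Let $d_1=d_2=0.1$. Append to Example 2 the scalar equation
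$$z(t)=0.99\,z(t-r_1(t))+\delta\,e_1^Tx(t-r_2(t)).$$
For $\delta=0$, the system is robustly $L_2$-exponentially stable, by Examples 1 and 2.

Let $\delta\ne0$. The $z$-axis is invariant. Since (8) is irreducible, any other nonzero proper invariant subspace would be a graph $z=\xi^Tx$. But the second matrix sends the point of such a graph above $e_1$ to $(x,z)=(0,\delta)$, which is off the graph. So a block triangular form has either one block, or two blocks of which the first is the $z$-axis.

In both cases, restricting (5) to the $z$-axis gives $0.99^{p_1}<0.9$, so $p_1>10$. Lemma 1 with $\xi=(e_1,0)$ gives (9) for $p_s$, so $p_s<4$. Hence $(C_2)$ fails, and it still fails after a small reduction of the matrices. For every $\delta\ne0$, this cascade of two stable systems has a solution that grows exponentially in $L_2$.

## 6. Sharp bounds on the delay derivatives

We now ask what can be concluded from (4) alone. Define
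$$\Theta(a)=\inf_{\tau\ge0}\ \sum_{k=1}^Na_k\Big(\frac{a_k}{1-d_k}\Big)^{\tau}.$$
The condition on the $d_k$ in Theorem 1 is exactly $\Theta(a)=0$. The true threshold is $1$.

**Theorem 4.**

1. *If $\Theta(a)<1$, every system satisfying (4) is robustly $L_2$-exponentially stable.*
2. *Suppose that $\Theta(a)>1$ and that $d_k>1-a_k$ for at least one $k$. Then, in some dimension $n$, there is a system that satisfies (4) with all $Q_k>0$ and has, for some admissible periodic delays, a continuous solution growing exponentially in $L_2$.*

**Proof.** *Part 1.* Choose $\tau>0$ with $\vartheta=\sum_ka_k^{1+\tau}\lambda_k^{-\tau}<1$. Put $p=2+2/\tau$ and $\nu_k(x)=(x^TQ_kx)^{1/2}$. For $y=\sum_kA_kx_k$, inequality (4) and Hölder's inequality give
$$\sum_k\nu_k(y)^p\le(y^TPy)^{p/2}\le\Big(\sum_ka_k\nu_k(x_k)^2\Big)^{p/2}\le\vartheta^{1/\tau}\sum_k\lambda_k\nu_k(x_k)^p .$$
Remark 1 and Theorem 2 apply.

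*Part 2.* Some $a_k/\lambda_k$ exceeds $1$. Near $a$, the infimum defining $\Theta$ can therefore be restricted to a fixed compact interval, so $\Theta$ is continuous at $a$. Choose $\kappa\in(0,1)$ such that $b=\kappa^4a$ satisfies $\Theta(b)>1$.

Chernoff's theorem [8] states that, for independent copies $X_i$ of a finitely valued random variable $X$,
$$\mathbb P(X_1+\dots+X_L\ge0)^{1/L}\longrightarrow\inf_{\tau\ge0}\mathbb E\,\mathrm e^{\tau X}.$$
Let $X=\ln(b_k/\lambda_k)$, where $k$ is drawn with probability proportional to $b_k$. This gives
$$\Big(\sum_{|w|=L,\ b_w\ge\lambda_w}b_w\Big)^{1/L}\longrightarrow\Theta(b)>1 .$$
Words of length $L$ have at most $(L+1)^N$ possible vectors of letter counts. For large $L$, we can thus find distinct words $v^1,\dots,v^D$ of length $L$, with $D$ a power of two, that have common values $b_*=b_{v^i}$ and $\lambda_*=\lambda_{v^i}$ satisfying
$$b_*\ge\lambda_*,\qquad Db_*\ge1. \tag{10}$$

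Let $H$ be an orthogonal $D\times D$ matrix with entries $\pm D^{-1/2}$ (a normalized Hadamard matrix). On $\mathbb R^{DL}$, with orthonormal basis $e_{i,l}$, define the orthogonal map
$$Oe_{i,l}=e_{i,l+1}\quad(l<L),\qquad Oe_{i,L}=\sum_{i'}H_{i'i}\,e_{i',1}.$$
Let $\Pi_k$ be the orthogonal projection onto the span of those $e_{i,l}$ for which the $l$-th letter of $v^i$ is $k$. Set
$$B_k=\sqrt{b_k}\,\Pi_kO^T,\qquad A_k=B_k/\kappa .$$
Then $A$ satisfies (4) with $Q_k=O\Pi_kO^T$, $P=I$ and constants $\kappa^2a_k$. By Section 3, it satisfies (4) with constants $a_k$ and positive definite matrices. By Remark 2, it remains to show that $B$ violates $(C_2)$.

Otherwise, $B$ induces a $p$-dissipative tuple, with $p\ge2$, on some nonzero quotient $\mathbb R^{DL}/E$. The space $E^\perp$ is invariant under $O=\sum_kB_k^T/\sqrt{b_k}$, which shifts the index $l$ cyclically. So it contains a vector $\xi$ with $\xi_{i_1,1}\ne0$ for some $i_1$.

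Each $B_{v^i}^T$ preserves the index $l$. It sends $e_{i,1}$ to $\sqrt{b_*}\,Oe_{i,L}$, and it annihilates $e_{i',1}$ for $i'\ne i$. Hence each of the $D^{j-1}$ words $w=v^{i_1}v^{i_2}\cdots v^{i_j}$ satisfies
$$\|B_w^T\xi\|\ge|\xi_{i_1,1}|\,b_*^{j/2}D^{-(j-1)/2}.$$
For $m=jL$, the sum in Lemma 1 is then at least a positive constant times
$$\Big[(Db_*)^{1/2-1/p}\,(b_*/\lambda_*)^{1/p}\Big]^{jp'}.$$
By (10), this is at least $1$, which contradicts Lemma 1. $\square$

Since $\Theta(a)>0$ implies $\max_ka_k/\lambda_k\ge1$, only the boundary cases $\Theta(a)=1$ and $\max_ka_k/\lambda_k=1$ can remain undecided.

**Example 4.** Let $a_k=a$ and $d_k=d$ for all $k$. Then $\Theta=Na$ whenever $d\ge1-a$. If $Na<1$, the bound $d<1-a$ of Theorem 1 can be replaced by $d<1$. If $Na>1$, it is sharp: there is a counterexample for every $d>1-a$.

For unequal data, a slow delay can compensate for a fast one. With $N=2$ and $a_1=a_2=0.6$, Theorem 1 requires $d_1,d_2<0.4$. Theorem 4 allows $d_1=0.1$ and $d_2=0.45$, because $\tau=3$ gives $\Theta<0.96$.

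## Appendix A. Proof of Proposition 1

The maps $t\mapsto t-r_k(t)$ are increasing, whereas a model may rearrange values arbitrarily. The next lemma overcomes this. It uses the $\bar f$-distance of ergodic theory, and is a finite counterpart of the fact that finite extensions preserve the zero-entropy loosely Bernoulli property [9].

**Lemma 2.** *Let $X$ be a finite nonempty set and $\varepsilon>0$. There is a sequence $u_1,\dots,u_M$ in $X$, containing all elements equally often, with the following property. For each permutation $g$ of $X$, there are $D\subset\{1,\dots,M\}$ with $\#D\ge(1-\varepsilon)M$ and a strictly increasing $s:D\to\{1,\dots,M\}$ such that $u_{s(i)}=g(u_i)$.*

**Proof.** Let $G$ be the permutation group of $X$, acting termwise on sequences. For sequences $u,v$ of length $M$, let $(1-\Delta(u,v))M$ be the length of a longest common subsequence. Put $\eta(u)=\max_{g,g'\in G}\Delta(gu,g'u)$.

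Fix an integer $K>1/\varepsilon$. Given $u$, let $u'$ be the concatenation, over all $g\in G$, of the blocks $(u,gu,\dots,g^{K-1}u)$. Compare $u'$ with $gu'$. In the block of $g$, a shift matches $K-1$ of the $K$ pieces exactly. In the other blocks, match piece by piece. This gives
$$\eta(u')\le\Big(1-\frac1{\#G}\Big)\eta(u)+\frac1{K\,\#G}.$$
Start with a list of the elements of $X$ and iterate. Frequencies stay equal, and eventually $\eta<\varepsilon$. A longest common subsequence of $gu$ and $u$ then provides $s$. $\square$

**Lemma 3.** *There are $c>0$ and $L>1$, depending only on the $\lambda_k$, with the following property. Take any model, any $f$ with values in the unit ball, and any $m\ge1$. Put $J=[-1,m+L]$. Then there exist*

- *$C^\infty$ maps $\sigma_k:\mathbb R\to\mathbb R$ with $\sigma_k'\ge\lambda_k$, equal to the identity outside $J$,*
- *a continuous $\psi:\mathbb R\to\mathbb R^n$ with $\|\psi\|_c\le1$, vanishing outside $J$,*
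- *a finite union of intervals $F\subset J$,*

*such that $\psi\circ\sigma_w=0$ on $F$ whenever $|w|\ne m$, and*
$$\int_F\Big\|\sum_{|w|=m}B_w\psi(\sigma_w(t))\Big\|^qdt\ge\frac{c}{(m+1)^N}\,\|\mathcal B^mf\|_q^q. \tag{11}$$

**Proof.** *Step 1: trees.* For $0\le j\le m$, let $\mathcal T_j$ be the set of maps $z$ from the words of length at most $m-j$ to $\Omega$. Give it the probability
$$\pi_j(z)=\pi(z(\emptyset))\prod_{|w|<m-j}\ \prod_kU_k\big(z(w),z(wk)\big).$$
For $j<m$, define $z^k\in\mathcal T_{j+1}$ by $z^k(w)=z(kw)$. The law of $z^k$ is given by the formula for $\pi_{j+1}$, with $\pi U_k$ in place of $\pi$. Therefore
$$\lambda_k\sum_{z:\,z^k=z'}\pi_j(z)\le\pi_{j+1}(z'). \tag{12}$$

On $\mathcal T_0$, put $Y(z)=\sum_{|w|=m}B_wf(z(w))$. Its conditional expectation given $z(\emptyset)$ is $(\mathcal B^mf)(z(\emptyset))$. By Jensen's inequality,
$$\sum_z\pi_0(z)\|Y(z)\|^q\ge\|\mathcal B^mf\|_q^q. \tag{13}$$

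*Step 2: atoms.* Choose $R\ge1$ with $R\pi_0(z)\ge1$ whenever $\pi_0(z)>0$. For each multi-index $\zeta\in\mathbb N^N$ with sum $j\le m$, and each $z\in\mathcal T_j$, create $\lfloor R\pi_j(z)/\lambda^\zeta\rfloor$ atoms. They have *level* $j$, *label* $(\zeta,z)$ and *length* $\lambda^\zeta=\prod_k\lambda_k^{\zeta_k}\le1$. The set $X$ of all atoms has total length at most $R(m+1)^N$.

By (12), for each $k$ there is an injection sending every atom of level less than $m$ and label $(\zeta,z)$ to an atom of label $(\zeta+e_k,z^k)$. Extend it to a permutation $g_k$ of $X$.

*Step 3: ordering.* Apply Lemma 2, with $\varepsilon$ to be fixed below. We obtain a sequence $u$ in which each atom occurs $\nu=M/\#X$ times, and maps $s_k$ with domains $D_k$ associated with the $g_k$. An index $i$ inherits the level, label and length of $u_i$.

Call an index of level $0$ *good* if $s_w$ is defined there for every word of length $m$. The $s_k$ are injective, so at most $mN^m\varepsilon M$ indices of level $0$ are not good.

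For $j=0,\dots,m$ in turn, form a row of closed intervals, called *tiles*. There is one tile for each index of level $j$, with the length of that index, and the tiles are placed in increasing order of index. Leave a gap $\varepsilon$ after each tile.

Some gaps are then enlarged. Whenever $i<i'$ are consecutive among the indices of level $j<m$ in $D_k$, add the distance between the tiles $i$ and $i'$ to the gap following the tile $s_k(i)$. The total gap lengths $G_j$ of the rows satisfy
$$G_0\le\varepsilon M,\qquad G_{j+1}\le\varepsilon M+N(G_j+\varepsilon M).$$
Since $M=\nu\,\#X$, we can fix $\varepsilon$ so small that all $G_j\le\nu$ and at most $\nu/2$ indices of level $0$ are not good. Each row then has length at most $2\nu R(m+1)^N$.

Let $\bar\lambda=\max_k\lambda_k<1$. Fix $c_0\in(0,1/4]$ and $L>1$ with
$$1-c_0>\bar\lambda(1+c_0),\qquad L-1-c_0>\bar\lambda(L-c_0). \tag{14}$$
Scale all rows by $c_0/(2\nu R(m+1)^N)$, and place row $j$ inside $[j,j+c_0]$. There are at least $\nu R\pi_0(z)/4$ good tiles of label $(0,z)$. Their total length is therefore at least
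$$\frac{c_0\,\pi_0(z)}{8(m+1)^N}. \tag{15}$$

*Step 4: the maps.* Let $\sigma_k$ map each tile $i\in D_k$ of level less than $m$ affinely and increasingly onto the tile $s_k(i)$. The slope is $\lambda_k$. Put $\sigma_k(t)=t+1$ on $[m,m+c_0]$, and $\sigma_k(t)=t$ outside the interior of $J$.

Finitely many open intervals remain. Each must be sent to an interval more than $\lambda_k$ times as long. Within a row, this holds because of the enlarged gaps. Between rows and at the two ends, it holds by (14); every row $j<m$ meets $D_k$, because good indices exist. The pieces can therefore be joined into a $C^\infty$ map with $\sigma_k'\ge\lambda_k$.

Let $\psi=f(z(\emptyset))$ on each tile of level $m$ and label $(\zeta,z)$. Let $\psi=0$ outside $(m-\frac12,m+\frac12)$, and interpolate linearly elsewhere. Let $F$ be the union of the good tiles.

The map $\sigma_w$ sends $F$ into row $|w|$ if $|w|\le m$, and into $[m+1,\infty)$ otherwise. So $\psi\circ\sigma_w=0$ on $F$ for $|w|\ne m$. On a good tile of label $(0,z)$, the sum in (11) equals $Y(z)$. Now (13) and (15) give (11) with $c=c_0/8$. $\square$

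**Proof of Proposition 1.** Choose $\ell>0$ such that $\bar r_k=n_k\ell$ with integers $n_k$, and $[\bar r_k-\ell,\bar r_k+\ell]\subset[\underline h_k,h_k]$. Put $\bar n=\max_kn_k$.

For each $m$, apply Lemma 3 to a model and a function with $\|\mathcal B^mf\|_q\ge\Gamma_m(B)/2$. Transport the result affinely from $J$ to
$$\Lambda_m=\Big[\frac{\ell}{m+1},\frac\ell m\Big].$$
This defines maps $S_k$ on $(0,\ell]$ that preserve each $\Lambda_m$, functions $\psi_m$, and sets $F_m\subset\Lambda_m$.

Extend $S_k$ by $S_k(t+\ell)=S_k(t)+\ell$. It is smooth outside $\ell\mathbb Z$. On $\ell\mathbb Z$ its left derivative is $1$, and so is its right derivative, because $|S_k(t)-t|\le2t^2/\ell$ on $[0,\ell]$. Hence
$$r_k(t)=\bar r_k+t-S_k(t)$$
defines admissible $\ell$-periodic delays.

Let $\Psi=\psi_m/m$ on $\Lambda_m$, and $\Psi(0)=0$. This function is continuous on $[0,\ell]$ and vanishes at both ends. Take $\varphi(t)=\Psi(t+\ell)$ on $[-\ell,0)$, and $\varphi=0$ elsewhere. By induction on $j\ge0$,
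$$x(t+(j-1)\ell)=\sum_{w:\ \sum_in_{w_i}=j}A_w\Psi(S_w(t)),\qquad 0\le t<\ell .$$
In particular, $x$ is continuous. For $t\in F_m$, only words of length $m$ contribute, so
$$\sum_{j=m}^{\bar nm}\mathrm e^{\gamma j\ell}\,x(t+(j-1)\ell)=\frac1m\sum_{|w|=m}B_w\psi_m(S_w(t)).$$
Take norms in $L_q(F_m)$ and use (11). The ratio of the lengths of $\Lambda_m$ and $J$ is at least a constant times $m^{-3}$, so (7) follows.

For a single $m$, take $S_k(t)=t$ on $[0,\ell]\setminus\Lambda_m$. The delays are then $C^\infty$, and the computation on $F_m$ is unchanged. $\square$

## Appendix B. Proof of Proposition 2

We first obtain a convex functional by separation, in the spirit of the necessity theorems for scaled small-gain conditions [10]. We then make it homogeneous by averaging at its critical exponent of growth, an idea taken from Patterson's construction [11].

We use twice the fact that a locally uniformly bounded sequence of convex functions on a finite-dimensional space has a locally uniformly convergent subsequence [12, Theorem 10.9].

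Choose $\kappa>1$ such that $\tilde B=\kappa B$ satisfies $\Gamma_m(\tilde B)\le C\theta^m$ with $\theta\in(0,1)$. In this appendix, $\mathcal B$ is the operator associated with $\tilde B$.

*Step 1: an estimate valid in all models.* By Jensen's inequality, $\|U_kf\|_q^q\le\lambda_k^{-1}\|f\|_q^q$. So $\|\mathcal Bf\|_q\le K_0\|f\|_q$, with $K_0$ independent of the model.

Let $\bar p>q$ and $\|f\|_{\bar p}\le1$. Split $f$ according to whether its norm exceeds $\theta^{-m/2}$. This gives
$$\|\mathcal B^mf\|_q\le C\theta^{m/2}+K_0^m\,\theta^{m(\bar p/q-1)/2}.$$
Fix $\bar p$ so large that the right side is summable in $m$. Every $y:\Omega\to\mathbb R^n$ equals $\sum_{m\ge0}\mathcal B^m(y-\mathcal By)$ in $L_q(\pi)$. Hence there is $K_1$, independent of the model, such that
$$\mathbb E\|y\|^q\le K_1\|y-\mathcal By\|_{\bar p}^q\le K_1\big(1+\mathbb E\|y-\mathcal By\|^{\bar p}\big). \tag{16}$$

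*Step 2: separation.* For a tuple $W$ of nonnegative convex functions on $\mathbb R^n$, put
$$\Phi_W(y,x_1,\dots,x_N)=\|y\|^q+\sum_k\big(W_k(y)-\lambda_kW_k(x_k)\big)-K_1\Big(1+\Big\|y-\sum_k\tilde B_kx_k\Big\|^{\bar p}\Big).$$
Let $S=2^{-j}\mathbb Z^n\cap[-j,j]^n$. We claim that for each probability $\pi$ on $S^{N+1}$ there is $W$ with $\mathbb E\Phi_W\le0$. The argument adapts Blackwell's comparison theorem [13].

Let $\Omega$ be the support of $\pi$, and regard $y,x_1,\dots,x_N$ as functions on $\Omega$. Suppose first that, for every $k$, some stochastic matrix $U_k$ satisfies $\lambda_k\pi U_k\le\pi$ and $U_ky=x_k$. Then $W=0$ works, by (16).

Otherwise these linear constraints are infeasible for some $k$. Farkas' lemma gives functions $a:\Omega\to\mathbb R$, $\xi:\Omega\to\mathbb R^n$ and $b:\Omega\to[0,\infty)$ such that
$$a(\omega)+\xi(\omega)^Ty(\omega')\le b(\omega')\quad\text{for all }\omega,\omega',\qquad \mathbb Eb<\lambda_k\,\mathbb E(a+\xi^Tx_k).$$
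The convex function $G(u)=\max\{0,\max_\omega(a(\omega)+\xi(\omega)^Tu)\}$ then satisfies $\mathbb EG(y)<\lambda_k\mathbb EG(x_k)$. Take $W_k$ to be a large multiple of $G$, and the other functions zero. This proves the claim.

The restrictions of the $\Phi_W$ to $S^{N+1}$ form a convex set in a finite-dimensional space. This set meets the open convex set of functions that are everywhere less than $1$. Otherwise, a separating hyperplane would give a probability with $\mathbb E\Phi_W\ge1$ for all $W$. So $\Phi_W\le1$ on $S^{N+1}$ for some $W$.

This inequality is preserved when each $W_k$ is replaced by its even part. It is also preserved when the minimum $W_k(0)$ is then subtracted, because $\lambda_k\le1$. Taking all $x_k=0$ now bounds $\sum_kW_k(y)$ by $1+K_1(1+\|y\|^{\bar p})$ on $S$. By convexity, the $W_k$ are locally uniformly bounded as $j\to\infty$. A limit satisfies $\Phi_W\le1$ everywhere.

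Add $\|\cdot\|^q/N$ to each limit function, and put $V=\sum_kW_k$ and $K=K_1+1$. The $W_k$ are convex, even, nonnegative and zero at the origin, and
$$\|y\|^q\le V(y)\le K(1+\|y\|^{\bar p}), \tag{17}$$
$$V\Big(\kappa\sum_kB_kx_k\Big)\le\sum_k\lambda_kW_k(x_k)+K. \tag{18}$$

*Step 3: homogenization.* Let $E\ne\{0\}$ be an invariant subspace with basis $(v_i)$. Put
$$M(t)=\sum_iV(\mathrm e^tv_i),\qquad p=p(E)=\limsup_{t\to\infty}t^{-1}\ln M(t).$$
The function $M$ is nondecreasing, and $q\le p\le\bar p$ by (17). On the convex hull $\Sigma$ of the $\pm v_i$, we have $V(\mathrm e^tx)\le M(t)$. So $p(E)$ is the maximum of $\limsup t^{-1}\ln V(\mathrm e^tx)$ over nonzero $x\in E$. In particular, it does not increase when $E$ is replaced by a subspace.

For $0<\varepsilon\le1/2$, choose $t_0\ge\varepsilon^{-2}$ with $M(t_0)\ge\mathrm e^{(p-\varepsilon/2)t_0}$. Define
$$\chi(t)=\mathrm e^{-pt-\varepsilon|t-t_0|},\qquad Z=\int_0^\infty M\chi\,dt<\infty,\qquad \eta=\frac1Z\int_0^\infty\chi\,dt .$$
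Integration over $[t_0,t_0+1]$ gives $Z\ge\mathrm e^{-p-1-\varepsilon t_0/2}$, whereas $\int_0^\infty\chi\,dt\le2\mathrm e^{-\varepsilon t_0}$. Thus $\eta\to0$ as $\varepsilon\to0$.

For $x\in E$, set
$$W_k^\varepsilon(x)=\frac1Z\int_0^\infty W_k(\mathrm e^tx)\,\chi(t)\,dt .$$
These functions are convex, even and at most $1$ on $\Sigma$. They satisfy $\sum_{k,i}W_k^\varepsilon(v_i)=1$, and they obey (18) with $K\eta$ in place of $K$. For $u\ge0$, a change of variable gives
$$\mathrm e^{(p-\varepsilon)u}\big(W_k^\varepsilon(x)-\eta\,W_k(\mathrm e^ux)\big)\le W_k^\varepsilon(\mathrm e^ux)\le\mathrm e^{(p+\varepsilon)u}\,W_k^\varepsilon(x).$$
So they are locally uniformly bounded, and they converge along some sequence $\varepsilon\to0$. The limits are convex, even, homogeneous of degree $p$, and not all zero. They therefore equal $\nu_k^p$ for seminorms $\nu_k$ on $E$, and
$$\sum_k\nu_k\Big(\sum_jB_jx_j\Big)^p\le\kappa^{-p}\sum_k\lambda_k\,\nu_k(x_k)^p,\qquad x_1,\dots,x_N\in E. \tag{19}$$

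*Step 4: the triangular form.* The common kernel $E'$ of the $\nu_k$ is a proper subspace of $E$, and (19) shows that it is invariant. By Remark 1, the tuple induced on $E/E'$ is $p(E)$-dissipative.

Start from $E=\mathbb R^n$ and repeat with $E'$ until it is zero. This produces invariant subspaces
$$\{0\}=E_0\subset E_1\subset\dots\subset E_s=\mathbb R^n,\qquad q\le p(E_1)\le\dots\le p(E_s)\le\bar p,$$
such that the tuple induced on $E_i/E_{i-1}$ is $p(E_i)$-dissipative. In a basis adapted to these subspaces, this is $(C_q)$. $\square$
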